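\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\title{A short proof of the root count for the stable multiserver
Foreground-Background queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Marin and Mitrani's solution of the two-phase Foreground-Background queue
with $m$ servers rests on one result: if the offered load is less than $m$,
a certain determinant has exactly $m-1$ zeros in $(0,1)$. We derive it from
a single identity, which shows that a rescaling of the underlying matrix is
symmetric and increasing. The zeros are also shown to be simple. Under the
same load condition, and provided that second phases occur with positive
probability, they lead to a non-singular system of boundary equations for
any modulation of the service rates that is confined to finitely many states.
\end{abstract}

\section{Introduction}

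A computer system can save energy by slowing down its processors, or by
switching them off, when few jobs are present. To weigh the saving against
the extra delay, one needs the steady-state distribution of the queues.
Marin and Mitrani \cite{mm} found that distribution for jobs with a
high-priority first phase and an optional low-priority second phase.

With $m$ servers, their generating functions satisfy a linear system with a
tri-diagonal matrix $A(z)$. Its right-hand side contains unknown
probabilities, and each zero of $D(z)=\det A(z)$ in $(0,1)$ gives an equation
for them. The central result, stated as the Lemma in Section 5 of \cite{mm},
is that a stable system has exactly $m-1$ such zeros.

Our purpose is to give a simpler proof of that result. We rescale $A(z)$ to a
symmetric matrix whose quadratic form has four terms, none of which decreases
with $z$. Each eigenvalue can then vanish at most once, and the same formula
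shows which of them do. No minors, induction or complex variables are needed,
and no determinant is expanded.

\subsection{Related literature}

The proof in \cite{mm} forms the leading principal minors of $A(z)$, shows by
induction that their zeros interlace, deduces the signs of $D(z)$ at the
zeros of the last minor, and evaluates $D'(1)$ by row operations. Sign
changes give \emph{at least} $m-1$ zeros. They do not by themselves exclude
further pairs, and there is no degree to count, since $D(z)$ contains a
square root. Monotonicity gives both bounds together.

Similar determinants arise for multiserver priority queues with independent
arrival streams, studied by Mitrani and King \cite{mk} and by Gail et al.\
\cite{ght92}. The latter count complex zeros in the unit disk. The method of
Sturm sequences is developed by Grassmann \cite{gra}. The closest precedent
for our approach is the work of N\'u\~nez-Queija and Boxma \cite{nb}, who
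treat a two-class model by following the real eigenvalues of a symmetrizable
tri-diagonal matrix as functions of $z$.

The use of the min-max principle for nonlinear eigenvalue problems goes back
to Duffin \cite{duf}; see Barreiro et al.\ \cite{bbr} for applications of
monotone dependence on the parameter. For a general symmetric matrix
function, following the eigenvalues gives only a lower bound on the number of
zeros (Nakatsukasa and Noferini \cite{nn}). What we add is the scaling that
makes this particular matrix monotone.

The connection between ergodicity and the independence of the equations
supplied by the zeros is known from Gail et al.\ \cite{ght95} and Cohen and
Down \cite{cd}. Our Appendix adapts that idea to the present model.

\subsection{Structure of the paper}

Section 2 defines the model and states the Theorem. Section 3 contains its
entire proof. The remainder is an application: Section 4 and the Appendix
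show that the zeros do determine the steady state, and Section 5 specializes
this to the two systems of \cite{mm}. Section 6 is a summary.

\section{The model}

Fix $m\geq 1$, rates $\lambda,\mu_1,\mu_2>0$ and a probability $q\in[0,1]$.
In state $(i,j)$ there are $i$ foreground and $j$ background jobs. Jobs enter
the foreground queue at rate $\lambda$. Foreground services end at rate
$u_{i,j}$, whereupon the job moves to the background with probability $q$ and
otherwise leaves. Background jobs leave at rate $v_{i,j}$. The generator is
\begin{align*}
Qf(i,j)={}&\lambda[f(i+1,j)-f(i,j)]+v_{i,j}[f(i,j-1)-f(i,j)]\\
&+u_{i,j}[(1-q)f(i-1,j)+qf(i-1,j+1)-f(i,j)]\;.
\end{align*}
Fix $N\geq m$ and let $T=\{(i,j):i+j<N\}$. Outside $T$, all $m$ servers work
and the foreground has preemptive priority:
\[
u_{i,j}=\min(i,m)\mu_1\;\;;\;\;v_{i,j}=(m-i)^+\mu_2\;.
\]
Inside $T$, the service rates are arbitrary non-negative numbers, equal to 0
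when the relevant queue is empty. This allows for modulation.

Put $\rho_1=\lambda/\mu_1$, $\rho_2=\lambda q/\mu_2$ and $r=\rho_1/m$. The
stability condition is
\begin{equation}\label{erg}
\rho_1+\rho_2<m\;.
\end{equation}
It implies $r<1$. For $0\leq z\leq 1$, let $w=1-q+qz$, and let
\[
y=y_1(z)=\frac{1+r-\sqrt{(1+r)^2-4rw}}{2r}
\]
be the smaller root of $ry^2-(1+r)y+w=0$, that is, of
\begin{equation}\label{y}
(1-y)(1-ry)=q(1-z)\;.
\end{equation}
On $(0,1]$, the function $y_1$ is positive and non-decreasing, and $y_1(1)=1$.

The matrix $A(z)$ of \cite{mm} has rows and columns $0,1,\ldots,m-1$. It is
tri-diagonal, with entries
\begin{align*}
A_{i,i}&=\lambda z+i\mu_1z-(m-i)\mu_2(1-z)\;,\\
A_{i+1,i}&=-\lambda z\;\;;\;\;A_{i,i+1}=-(i+1)\mu_1zw\;,
\end{align*}
for $i=0,1,\ldots,m-2$, and
\[
A_{m-1,m-1}=\lambda z(1-y)+(m-1)\mu_1z-\mu_2(1-z)\;.
\]
It does not depend on $N$ or on the rates inside $T$.

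\medskip
\noindent{\bf Theorem.} {\em If $\rho_1+\rho_2<m$, then $D(z)=\det A(z)$
vanishes at exactly $m-1$ distinct points $z_1,\ldots,z_{m-1}$ of the open
interval $(0,1)$. Each of these zeros is simple.}

\section{Zeros of the determinant}

Let $0<z<1$, $s=\sqrt{w}$ and $p_i=\rho_1^i/i!$, so that
$(i+1)\mu_1p_{i+1}=\lambda p_i$. The matrix
\[
S(z)=z^{-1}\,\mathrm{diag}(s^i)\,A(z)\,\mathrm{diag}(p_is^{-i})
\]
is symmetric, because its entries in positions $(i,i+1)$ and $(i+1,i)$ both
equal $-\lambda sp_i$. Its quadratic form is
\begin{align*}
x^\top S(z)x={}&\lambda\sum_{i=0}^{m-2}p_i(x_i^2-2sx_ix_{i+1}+x_{i+1}^2)
+\lambda(1-y)p_{m-1}x_{m-1}^2\\
&-\mu_2\frac{1-z}{z}\sum_{i=0}^{m-1}(m-i)p_ix_i^2\;.
\end{align*}
Now define
\[
M(z)=\frac{1+s}{1-z}\,S(z)\;.
\]
Write the bracket in the first sum as $(x_i-x_{i+1})^2+2(1-s)x_ix_{i+1}$.
Using $1-s^2=q(1-z)$ and (\ref{y}), we obtain
\begin{equation}\label{key}
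\begin{split}
x^\top M(z)x={}&\lambda\,\frac{1+s}{1-z}\sum_{i=0}^{m-2}p_i(x_i-x_{i+1})^2
+2\lambda q\sum_{i=0}^{m-2}p_ix_ix_{i+1}\\
&+\lambda q\,\frac{1+s}{1-ry}\,p_{m-1}x_{m-1}^2
-\mu_2\,\frac{1+s}{z}\sum_{i=0}^{m-1}(m-i)p_ix_i^2\;.
\end{split}
\end{equation}

Let $\theta_0(z)\leq\ldots\leq\theta_{m-1}(z)$ be the eigenvalues of $M(z)$.
They are continuous in $z$, and $D(z)$ equals their product times a positive
continuous function. By the min-max principle \cite[Section 4.2]{hj},
\[
\theta_k(z)=\max_{\dim E=m-k}\;\min_{x\in E,\;\|x\|=1}x^\top M(z)x\;,
\]
where $E$ ranges over subspaces of $\mathbb{R}^m$. Four properties can
therefore be read from (\ref{key}).

\begin{enumerate}
\item {\em Every $\theta_k$ is strictly increasing.} As $s$ and $y$ are
non-decreasing, so are the first and third terms of (\ref{key}). The second
term is constant. The fourth is strictly increasing for $x\neq0$, because
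\begin{equation}\label{dec}
\frac{1+s}{z}=\frac1z+\sqrt{\frac{1-q}{z^2}+\frac qz}
\end{equation}
is strictly decreasing.

\item {\em Every $\theta_k$ tends to $-\infty$ as $z\to0$.} The factor
(\ref{dec}) tends to infinity, while the coefficients of the first three
terms remain bounded.

\item {\em For $k\geq1$, $\theta_k$ tends to $+\infty$ as $z\to1$.} The first
sum is positive definite on the $(m-1)$-dimensional subspace $x_0=0$. Its
coefficient tends to infinity, while the others remain bounded.

\item {\em $\theta_0$ is negative throughout $(0,1)$.} Take
$x=(1,\ldots,1)$, which removes the first term. Put
$Z=\sum_{i=0}^{m-2}p_i+p_{m-1}/(1-r)$. Since $ip_i=\rho_1p_{i-1}$,
\[
\sum_{i=0}^{m-1}(m-i)p_i=(m-\rho_1)\sum_{i=0}^{m-2}p_i+mp_{m-1}
=(m-\rho_1)Z\;.
\]
Hence, as $z\to1$, the value of $x^\top M(z)x$ increases to
\[
2\lambda qZ-2\mu_2(m-\rho_1)Z=2\mu_2Z(\rho_1+\rho_2-m)<0\;.
\]
\end{enumerate}

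Thus $\theta_0$ has no zero, and each $\theta_k$ with $k\geq1$ has exactly
one, $z_k$. These points are distinct. Indeed, the entries of $M(z)$ next to
the diagonal are non-zero, so a null vector is determined by its first
coordinate, and two eigenvalues cannot vanish together. This proves the
count.

To see that the zeros are simple, put $\gamma=\mu_2\min_{i<m}(m-i)p_i>0$. By
(\ref{key}) and (\ref{dec}), even $\theta_k(z)+\gamma/z$ is non-decreasing,
so $\theta_k(z)/(z-z_k)\geq\gamma$ for $z\neq z_k$. The other eigenvalues are
non-zero at $z_k$, and therefore $D'(z_k)\neq0$. \qed

\section{Exact solution}

In this section we assume (\ref{erg}) and $q>0$. The transition rates are
bounded, so a stationary distribution $\pi$ satisfies
\begin{equation}\label{bal}
\sum_{i,j}\pi_{i,j}\,Qf(i,j)=0
\end{equation}
for every bounded $f$. If $Qf=0$ outside $T$, this equation involves only the
probabilities in $T$. The Theorem supplies such functions.

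Take $z\in(0,1)$ and a row vector $h=(h_0,\ldots,h_{m-1})$. Set
$h_i=h_{m-1}y^{i-m+1}$ for $i\geq m$, and $f(i,j)=h_iz^j$. Substitution in
the generator gives
\begin{equation}\label{Qf}
Qf(i,j)=-(hA(z))_i\,z^{j-1}\;\;;\;\;(i,j)\notin T\;,
\end{equation}
where $(hA(z))_i$ is read as 0 for $i\geq m$. For those $i$, (\ref{Qf}) is
just the quadratic equation for $y$.

Let $\mathcal{F}$ consist of the following functions.
\begin{enumerate}
\item[(a)] The indicators of the states with $i+j<N-1$.
\item[(b)] For $k=1,\ldots,m-1$, the function $h_iz_k^j$, where $hA(z_k)=0$
and $h_0=1$. (A null vector is determined by $h_0$, so this scaling is
possible.)
\item[(c)] If $q<1$, the functions $f_n$ for $0\leq n<N-m$. Here $f_n(i,j)$
is the coefficient of $z^n$ in $y_1(z)^{i-m+1}z^j$ when $i\geq m-1$, and is 0
otherwise. If $q=1$, take instead the indicators of the states $(i,N-1-i)$
with $m\leq i<N$.
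\end{enumerate}
Their number is $N(N-1)/2+(m-1)+(N-m)=|T|-1$. One more equation comes from
the unused capacity, $c_{i,j}=m-u_{i,j}/\mu_1-v_{i,j}/\mu_2$, which vanishes
outside $T$.

\medskip
\noindent{\bf Proposition.} {\em If $q>0$ and (\ref{erg}) holds, there is a
unique stationary distribution. Its restriction to $T$ is the only solution
of the $|T|$ equations
\begin{align}
\sum_{(i,j)\in T}\pi_{i,j}\,Qf(i,j)&=0\;\;;\;\;f\in\mathcal{F}\;,\label{hom}\\
\sum_{(i,j)\in T}\pi_{i,j}\,c_{i,j}&=m-\rho_1-\rho_2\;.\label{norm}
\end{align}}

We prove this in the Appendix.

The remaining probabilities follow from two more uses of (\ref{bal}). Let
$g_i(z)=\sum_j\pi_{i,j}z^j$, and let $\mathbf{g}(z)$ be the column vector of
$g_0(z),\ldots,g_{m-1}(z)$. For $f(i,j)=h_iz^j$, equations (\ref{bal}) and
(\ref{Qf}) yield
\begin{equation}\label{Ag}
hA(z)\mathbf{g}(z)=\sum_{(i,j)\in T}\pi_{i,j}\,[zQf(i,j)+(hA(z))_iz^j]\;.
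\end{equation}
The right-hand side is known and linear in $h$; denote it by
$h\mathbf{b}(z)$. Then $\mathbf{g}(z)=A(z)^{-1}\mathbf{b}(z)$ at all points
of $(0,1)$ other than the $z_k$.

Next, for $0<t<1$, let $e(i,j)=t^iz^j$ and
$G(t,z)=\sum_{i,j}\pi_{i,j}t^iz^j$. Outside $T$ we have
$Qe=[\kappa+(m-i)^+\xi]e$, where
\[
\kappa=\lambda(t-1)+m\mu_1(w/t-1)\;\;;\;\;\xi=\mu_2(1/z-1)-\mu_1(w/t-1)\;.
\]
Consequently,
\begin{align*}
\kappa\,G(t,z)={}&\sum_{(i,j)\in T}\pi_{i,j}
\{[\kappa+(m-i)^+\xi]t^iz^j-Qe(i,j)\}\\
&-\xi\sum_{i=0}^{m-1}(m-i)t^ig_i(z)\;.
\end{align*}
This gives the joint generating function. Its values at $z=z_k$, and on the
curve $t=y_1(z)$ where $\kappa=0$, follow by continuity.

\section{Special cases}

The multiserver system of \cite{mm} has $N=m$, so there are no functions of
type (c). Without modulation, $u_{i,j}=i\mu_1$ and $v_{i,j}=j\mu_2$ in $T$,
and (\ref{Ag}) gives
\[
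b_i(z)=\mu_2(z-1)\sum_{j=0}^{m-i-1}(m-i-j)\pi_{i,j}z^j\;,
\]
as in \cite{mm}. The equations of type (b) read $h\mathbf{b}(z_k)=0$. The
first row of the adjugate of $A(z_k)$ is a left null vector with last entry
$\pm\prod_iA_{i,i+1}\neq0$, so it is a non-zero multiple of $h$. These
equations therefore say that the numerator of $g_0$ in Cramer's rule vanishes
at $z_k$, which is the form used in \cite{mm}. A switch-off threshold $K<m$
is obtained by setting $u_{i,j}=v_{i,j}=0$ for $i+j\leq K$.

The single server with speeds $s_0<\ldots<s_K$ has $m=1$ and $N=K$, so there
are no functions of type (b). In $T$, the queue being served has its rate
multiplied by $s_{i+j}/s_K$. For $K=1$ the only equation is
$\pi_{0,0}=1-\rho_1-\rho_2$.

In both systems, with $q>0$, condition (\ref{erg}) is also necessary for a
steady state. The Appendix shows, without using that condition, that any
stationary distribution satisfies (\ref{norm}) and $\pi_{0,N-1}>0$. Here all
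$c_{i,j}$ are non-negative and $c_{0,N-1}>0$, so $m-\rho_1-\rho_2>0$.

\section{Conclusions}

The root count follows from the identity (\ref{key}). All $m$ eigenvalues of
$M(z)$ increase from $-\infty$, and $m-1$ of them go on to $+\infty$. The
stability condition keeps the remaining one negative. Since each $z_k$ is the
only zero of an increasing function, it can be computed by bisection,
independently of the others.

\section*{Appendix}

{\bf Proof of Proposition.}

{\em Existence and normalization.} Every state leads to $(0,N-1)$: let $N$
jobs arrive, let all foreground jobs move to the background, and then let
background jobs leave. Any stationary distribution therefore has
$\pi_{0,N-1}>0$. The expected work present,
$V(i,j)=i(1/\mu_1+q/\mu_2)+j/\mu_2$, satisfies
\[
QV(i,j)=c_{i,j}-(m-\rho_1-\rho_2)\;.
\]
Since $V$ has bounded jumps, we may apply (\ref{bal}) to $\min(V,n)$ and let
$n\to\infty$ by dominated convergence. Thus any stationary distribution
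satisfies (\ref{norm}).

Under (\ref{erg}), $QV$ is a negative constant outside the finite set $T$.
By Foster's drift argument \cite{fos}, the mean time to reach $T$ from
$(i,j)$ is at most $V(i,j)/(m-\rho_1-\rho_2)$. Hence $(0,N-1)$ is positive
recurrent and is reached almost surely from every state. So $\pi$ exists and
is unique.

{\em The equations (\ref{hom}) hold.} We check that every $f\in\mathcal{F}$
is bounded and has $Qf=0$ outside $T$. For the indicators in (a) and (c), the
state concerned cannot be entered in one step from outside $T$. For type (b),
use (\ref{Qf}).

It remains to consider $f_n$. The power series of $y_1$ has non-negative
coefficients with sum 1, so $0\leq f_n\leq1$. Let $(i,j)\notin T$. If
$i\geq m$, then $Qf_n(i,j)=0$ on taking the coefficient of $z^n$ in
(\ref{Qf}), with $h=(0,\ldots,0,1)$. If $i<m$, then $j\geq N-m+1\geq n+2$.
Since $f_n$ vanishes whenever its second argument exceeds $n$, it vanishes at
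$(i,j)$ and at all states reachable from there in one step.

{\em The equations are independent.} Suppose that a linear combination $f$ of
the members of $\mathcal{F}$ has $Qf=0$ on $T$. Then $Qf=0$ everywhere, so
$f$ evaluated along the process is a bounded martingale. Stopping it at
$(0,N-1)$ shows that $f$ is constant.

At the states $(0,j)$ with $j$ large, only type (b) contributes to $f$. By
the Theorem, $1,z_1,\ldots,z_{m-1}$ are distinct and positive, so their
geometric sequences are independent. Hence the constant and all coefficients
of type (b) are 0. If some $f_n$ has a non-zero coefficient, take the largest
such $n$. It is the only function contributing at $(N,n)$, and
$f_n(N,n)=y_1(0)^{N-m+1}>0$ because $q<1$. This contradicts $f=0$. What
remains is a combination of indicators of different states, so all
coefficients vanish.

Thus (\ref{hom}) has rank $|T|-1$, and its solutions are the multiples of the
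restriction of $\pi$ to $T$. Exactly one of them satisfies (\ref{norm}),
whose right-hand side is non-zero. \qed

\end{document}
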